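# Limits of Layer Ordering in LDPC Column Layered Decoders: From Bounded to Linear Error Correction by a Cyclic Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much the order of the layers can affect the error floor of a column layered decoder. The decoder is the sum-product algorithm, with channel log-likelihood ratios clipped at a sufficiently large level $\Lambda$ and messages saturated at $s\Lambda$. We consider regular quasi-cyclic codes of length $n$ and sufficiently large constant column weight, whose Tanner graphs have expansion $\gamma>3/4$ on sets of up to linear size. For these codes there is a threshold at $s=\gamma/(1-\gamma)$. Below it, every order corrects $\Omega(n)$ errors. Above it, we construct codes of girth at least 12, with $\Theta(\log n)$ layers, on which one order fails on $O(1)$ errors, while a cyclic shift of this order, its reverse, and flooding all correct $\Omega(n)$ errors. Moving only the first layer to the end already corrects $\Omega(n/\log n)$ errors. All these orders give each leafless elementary trapping set the same dominant eigenvalue in the state-space model of Farsiabi and Banihashemi. In a second family, with $\Theta(n)$ layers and at a fixed, sufficiently small noise level, the frame error rate stays above a positive constant for one order and is exponentially small in $n$ for a cyclic shift.

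## I. Introduction

The error floor of a low-density parity-check (LDPC) code depends on its decoder as well as on its Tanner graph. It is usually estimated by listing the harmful trapping sets (TSs) [3] and approximating the decoder near each of them, for instance by a linear state-space model [4]–[6]. The message-passing schedule is one of the relevant decoder parameters. Raveendran and Vasić [8] showed, for example, that row layered Gallager-B decoding escapes the $(5,3)$ TSs of the Tanner code that trap the flooding decoder.

Farsiabi and Banihashemi brought the schedule into the state-space model of the saturating sum-product algorithm (SPA), first for row layered decoders [2] and then, in [1], for the column layered, or shuffled, decoders of [7]. Their model assigns a transition matrix to each leafless elementary TS (LETS) and each layer order. The dominant eigenvalue of this matrix does not change when the order is cyclically shifted or reversed [1, Sec. III-C, (d) and (e)]. In [1], the eigenvalue is used to shortlist orders, which are then compared using density evolution. The gains found for column layered decoders are modest. For the first test code, all orders share one eigenvalue, and this is offered as the reason why their error floors differ by less than an order of magnitude. This raises two questions. How large can the gain from reordering the columns be? And is it limited when the eigenvalues agree?

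Rigorous guarantees for complete decoders come from a different line of work, based on expansion. With expansion above $3/4$, sequential bit flipping corrects a linear number of errors in whatever order the flips are made [9]. Burshtein and Miller [10] extended expansion arguments to message passing. Korada and Urbanke [11] applied them to flooding decoders with separate bounds on the channel values and on the messages. Such decoders are also studied in [12] and [13], and a large ratio between the two bounds is shown in [13] to deactivate many absorbing sets.

In this paper, we answer both questions for the nonlinear decoder on the whole Tanner graph. We take regular quasi-cyclic (QC) codes with expansion $\gamma\in(3/4,1)$ on sets of up to linear size. The channel values are clipped at $\Lambda$, the messages saturate at $s\Lambda$, and both $\Lambda$ and the column weight are sufficiently large constants. We prove the following.

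1. Flooding, and an order obtained by greedy coloring, correct $\Omega(n)$ errors. If $s<\gamma/(1-\gamma)$, so does every order (Theorem 1).
2. If $s>\gamma/(1-\gamma)$, there are codes with $\Theta(\log n)$ layers on which one order fails on $O(1)$ errors. Its reverse and one of its cyclic shifts correct $\Omega(n)$ errors, and the shift by a single layer corrects $\Omega(n/\log n)$ errors (Theorem 2).
3. For the same values of $s$, there are codes with $\Theta(n)$ layers on which, at a fixed small noise level, a cyclic shift lowers the frame error rate (FER) from a constant to $e^{-n}$ (Theorem 3).

The gain in error floor slope can thus be of order $n$, which is the largest possible, even among orders with identical eigenvalues. To our knowledge, no unbounded separation between two layer orders of a saturating decoder has been published before. The codes are specially constructed and the constants are large, so the results do not contradict the estimates in [1] for the codes tested there.

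The construction embeds a Boolean circuit in an expander, so that one order evaluates the circuit during the first iteration. It relies on several known tools. The convergence argument is adapted from [9]–[11]. The host expander follows Golowich [14] and Cohen, Roth and Ta-Shma [15], with the cyclic symmetry supplied by a zig-zag product [16], [17]. Spectral expanders with such large cyclic symmetry also appear in [18], [19]. The circuit for Theorem 3 uses majority restoration on expanders, as in [20], [21].

Section II defines the decoder, and Section III proves the guarantees. Section IV describes the embedding, and Section V derives the separations. The proofs of three graph lemmas are in the Appendix.

## II. Preliminaries: Codes, Decoder and Error Floor Slope

Let $G$ be a $(d_v,d_c)$-regular Tanner graph with $d_c>d_v$, variable nodes (VNs) $V$ and check nodes (CNs) $C$. We write $n=|V|$, $d=d_v$ and $\Delta=d_vd_c$, and use $\Gamma$ for neighborhoods. Two VNs are *adjacent* if they share a CN. Each VN is adjacent to fewer than $\Delta$ others.

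The graph $G$ is a cyclic lifting of a simple base graph with $n_b$ columns and $m_b$ rows. Its column blocks are the *layers*, and an *order* $\pi$ is a permutation of the layers. We call $G$ a *$(K,\gamma)$-expander*, for an integer $K$, if $|\Gamma(U)|\ge\gamma d|U|$ for all $U\subseteq V$ with $|U|\le K$. A set $T\subseteq V$ is a LETS if each CN has at most two neighbors in $T$, and each VN of $T$ has at least two CNs with exactly two.

The channel log-likelihood ratios (LLRs) $L_v$ are clipped to $[-\Lambda,\Lambda]$. The saturation level is $S=s\Lambda$, with $s\ge1$. Throughout, we assume

$$\Lambda\ge d_v\ln d_c. \tag{1}$$

Each message $L^{[v\to c]}$ is initialized to $L_v$. An *update* of $v$ computes

$$L^{[v\leftarrow c]}=\mathop{\boxplus}_{u\in\Gamma(c)\setminus v}L^{[u\to c]},\qquad L^{[v\to c]}=\operatorname{sat}_S\Big(L_v+\sum_{c'\in\Gamma(v)\setminus c}L^{[v\leftarrow c']}\Big),$$

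where $x\boxplus y=\ln\frac{1+e^{x+y}}{e^x+e^y}$ and $\operatorname{sat}_S$ clips to $[-S,S]$. The decision on $v$ is 0 if the total LLR $L_v+\sum_cL^{[v\leftarrow c]}$ is positive, and 1 if it is negative. A column layered iteration updates the layers in the order $\pi$, as in [1, Algorithm 1]. A flooding iteration updates all VNs simultaneously. Decoding stops when the decision at the end of an iteration is a codeword.

By symmetry, we assume that the all-zero word is sent. A VN is an *error* if $L_v\ne\Lambda$. Let $t(\pi)$ be the least number of errors in an input on which decoding fails. Our lower bounds on $t(\pi)$ need only $O(\log n)$ iterations, and our failures occur for every iteration limit.

For a memoryless symmetric channel, put $\epsilon=\Pr(L_v\ne\Lambda)$ and $\epsilon_-=\Pr(L_v=-\Lambda)$. On the binary symmetric channel with LLRs $\pm\Lambda$, both equal the crossover probability. On the additive white Gaussian noise (AWGN) channel, both are $\exp(-(1+o(1))/(2\sigma_{ch}^2))$ as the noise variance $\sigma_{ch}^2$ tends to zero. If some input in $\{\pm\Lambda\}^n$ with at most $t_0$ errors causes a failure, the FER satisfies

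$$\epsilon_-^{t_0}(1-\epsilon)^n\le P_f(\pi)\le 2^n\epsilon^{t(\pi)}. \tag{2}$$

On these channels, the error floor slope, meaning the exponent of $\epsilon$ in $P_f$ as $\epsilon\to0$, therefore lies between $t(\pi)$ and $t_0$.

*Remark 1.* Clipping is necessary for a large slope on the AWGN channel when $S$ is fixed. Without it, one LLR below $-dS$ defeats every schedule.

We say that a VN *holds* the bit $b$ if its latest update produced the decision $b$ and set all its outgoing messages to $(-1)^bS$. Given an update of $v$ and a bit $b$, we may give each CN $c$ of $v$ any applicable *score* $w_c$ from the following table.

| Score | Condition on the messages entering $c$ from the other VNs |
|---|---|
| $s$ | all have magnitude $S$, and their signs have product $(-1)^b$ |
| $1$ | all have magnitude at least $\Lambda$, and their signs have product $(-1)^b$ |
| $-1$ | at least one comes from a VN that has never been updated |
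| $-s$ | no condition |

**Lemma 1.** *If the scores sum to at least $2s+2$, then $v$ holds $b$ after the update, whatever the value of $L_v$.*

*Proof.* For $x,y\ge0$, we have $0\le x\boxplus y\le\min(x,y)$ and $e^{-(x\boxplus y)}\le e^{-x}+e^{-y}$ (see also [12]). Hence $(-1)^bL^{[v\leftarrow c]}\ge w_c\Lambda-\ln d_c$ in all four cases. By (1), each outgoing message before saturation, multiplied by $(-1)^b$, is at least $(\sum_cw_c-s-2)\Lambda\ge S$. The total LLR multiplied by $(-1)^b$ is at least $(\sum_cw_c-2)\Lambda>0$. ∎

Only these properties of the CN rule are used, so all results also hold for the min-sum algorithm.

*Example 1.* Let $s=9$. Suppose that slightly more than a tenth of the CNs of $v$ have saturated inputs that favor 1, and that each remaining CN contains a VN not yet updated. For large $d$, Lemma 1 shows that the minority prevails. This imbalance exists only in the first iteration, and the layer order decides where it occurs.

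## III. Orders That Correct a Linear Number of Errors

From here on, $\gamma\in(3/4,1)$ and $s\ge1$ are fixed, and $d$ is sufficiently large in terms of $\gamma$ and $s$.

### A. Convergence After the First Iteration

The following version of the usual expansion argument will prove both successes and failures. Let $W\subseteq V$, and let $C'$ be a set of CNs whose neighbors all lie in $W$. The pair $(W,C')$ is *$(K,\gamma)$-expanding* if $|\Gamma(U)\cap C'|\ge\gamma d|U|$ for all $U\subseteq W$ with $|U|\le K$. For $B\subseteq W$, a CN of $v$ is *$B$-safe* if it is in $C'$ and has no neighbor in $B\setminus\{v\}$.

**Lemma 2.** *Let $(W,C')$ be $(K,\gamma)$-expanding, let $1-\gamma<\theta<1$, and put $c_\theta=\theta/(\theta+\gamma-1)$. Every $B_0\subseteq W$ with $c_\theta|B_0|<K$ lies in a set $B\subseteq W$ with $|B|\le c_\theta|B_0|$, such that each VN in $W\setminus B$ has at least $(1-\theta)d$ CNs that are $B$-safe.*

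*Proof.* Start from $B=B_0$ and add violating VNs one at a time. Each adds fewer than $(1-\theta)d$ CNs to $\Gamma(B)\cap C'$. As long as $|B|\le K$, we have $\gamma|B|\le|B_0|+(1-\theta)(|B|-|B_0|)$, that is, $|B|\le c_\theta|B_0|<K$. The process thus stops within this bound. ∎

**Lemma 3.** *Let $(W,C')$ be $(K,\gamma)$-expanding, and let $\mathbf x\in\{0,1\}^W$ satisfy all checks in $C'$. Suppose that at the end of some iteration, fewer than $K/2$ VNs $v\in W$ fail to hold $x_v$. Then, under flooding or any order, fewer than $K$ fail to do so at any later time, and none does after $O(\log n)$ further iterations.*

*Proof.* Fix $\theta$ with $2(1-\gamma)<\theta<1/2$, so that $c_\theta<2$. Apply Lemma 2 to the set of failing VNs to get $B$. While all VNs $u\in W\setminus B$ hold $x_u$, a VN $v\in W$ with at least $(1-\theta)d$ safe CNs has total score at least $(1-2\theta)ds\ge2s+2$ for the bit $x_v$. By induction on time, the VNs of $W\setminus B$ hold their bits forever.

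Counting edges shows that at least $(2\gamma-1)d|B|$ CNs of $C'$ have exactly one neighbor in $B$. Hence at most $2(1-\gamma)|B|/\theta$ VNs of $B$ have fewer than $(1-\theta)d$ safe CNs. All the others hold their bits from the next iteration on. We remove them from $B$ and repeat. Each iteration shrinks $B$ by the factor $2(1-\gamma)/\theta<1$. ∎

A $(K,\gamma)$-expander has no nonzero codeword of weight at most $K$. Lemma 3 with $W=V$, $C'=C$ and $\mathbf x=\mathbf 0$ therefore gives successful decoding.

### B. Spread of Errors in the First Iteration

Call a VN *good* if it is not an error and holds 0 after its first update. By the preceding paragraph, decoding on a $(K,\gamma)$-expander succeeds if fewer than $K/2$ VNs are not good.

For the analysis, we allow each VN $v$ to *ignore* either one arbitrary CN, or at most $d/2-s-1$ CNs that each contain a VN updated later than $v$. The *influence graph* has an arc $u\to v$ when $u$ is updated before $v$ and they share a CN that $v$ does not ignore.

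**Lemma 4.** *Every VN that is not good is reachable in the influence graph from an error or from a VN adjacent to an error.*

*Proof.* Use induction on the time of the first update. Suppose that $v$ is not reachable in this way. Each other neighbor of a CN that $v$ does not ignore is then either already updated and good, or not yet updated and not an error. These CNs have score 1 for the bit 0. The total score is at least $d-1-s$ or $d-2(d/2-s-1)$, according to the choice of ignored CNs. Both are at least $2s+2$. ∎

In particular, if there are $t$ errors and directed paths have at most $h$ VNs, then at most $\Delta^ht$ VNs are not good.

The *depth* of an order is the largest number of VNs on a directed path when nothing is ignored. Flooding has depth 1. Greedy coloring splits any set of layers into at most $\Delta$ classes, with no adjacent VNs in a class. Listing the layers class by class gives a *color order*. A color order and its reverse both have depth at most $\Delta$.

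**Theorem 1.** *For $\gamma\in(3/4,1)$ and $s\ge1$, there is $d_0$ such that the following holds, under (1), for every regular QC $(K,\gamma)$-expander with $d_v\ge d_0$.*

*(a) A schedule of depth $h$ has $t(\pi)\ge K/(2\Delta^h)$. This applies to flooding with $h=1$, and to a color order with $h=\Delta$.*

*(b) If $s<\gamma/(1-\gamma)$, every order has $t(\pi)\ge cK$, where $c>0$ depends only on $\gamma$ and $s$.*

*Proof.* Part (a) follows from Lemmas 3 and 4. For (b), choose $\theta$ with $1-\gamma<\theta<1/(s+1)$. Suppose that there are fewer than $K/(2c_\theta)$ errors. Apply Lemma 2 to the set of errors, obtaining $B$ with $|B|<K/2$. By induction on time, every VN outside $B$ is good. Indeed, its safe CNs have score 1, so its total score is at least $(1-\theta-\theta s)d\ge2s+2$. Lemma 3 completes the proof. ∎

## IV. Embedding a Circuit in the First Iteration

We now assume $s>\gamma/(1-\gamma)$, which implies $s>3$. Unless stated otherwise, implied constants may depend on $\gamma$, $s$, $d_v$ and $d_c$.

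### A. Auxiliary Graphs

A *cover* of a graph replaces each node by the same number of copies, called the degree of the cover, and each edge by a perfect matching. The next three lemmas are proved in the Appendix.

**Lemma 5.** *(a) The preimage of a $(K,\gamma)$-expanding pair in any cover is $(K,\gamma)$-expanding. This holds for all $\gamma>0$.*

*(b) A bipartite multigraph of maximum degree at most $d_c$ has a cover of girth at least $g$, whose degree depends only on $d_c$ and $g$.*

*(c) A simple bipartite graph of maximum degree at most $d_c$ has a cyclic $q$-lifting of girth at least 12, where $q$ is odd and depends only on $d_c$.*

**Lemma 6.** *For each $\lambda\in(0,1)$ there are $D\ge2$ and $A$ with the following property. For all positive integers $p$ and $N\ge A\ln p$, there are permutations $\phi_1,\dots,\phi_D$ of $X=[N]\times\mathbb Z_p$ that commute with the cyclic shift and mix as follows. Let $x_1$ be uniform in $X$, and obtain each $x_{i+1}$ from $x_i$ by an independent uniform choice among the permutations. Then, for $i<j$ and sets $B,B'\subseteq X$ of size at most $\beta|X|$,*

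$$\Pr(x_i\in B,\ x_j\in B')\le\beta(\beta+\lambda). \tag{3}$$

**Lemma 7.** *For each $\eta\in(0,1)$, all sufficiently large $d_v$ and all $d_c>d_v$, there are positive constants $\alpha$, $A$ and $F_0$ with the following property. For all positive integers $p$ and $N\ge A\ln p$, some $(d_v,d_c)$-regular base graph of girth at least 10, with between $N$ and $F_0N$ columns, has a cyclic $p$-lifting that is a $(\lfloor\alpha Np\rfloor,1-\eta)$-expander.*

### B. Construction

Set

$$\eta=\frac12\Big(1-\gamma-\frac1{s+1}\Big),\qquad \rho=\Big\lceil\frac1\eta\Big\rceil,\qquad k=\Big\lceil\frac d{s+1}\Big\rceil+2,$$

and take $D$ from Lemma 6 with $\lambda=\eta/2$. For sufficiently large $d$,

$$ks-(d-k)\ge2s+2,\qquad d-4k\ge2s+2,\qquad k+D+\eta d\le(1-\gamma)d. \tag{4}$$

Let $p$ be a power of two, possibly 1. Let $N\ge A\ln p$, where $A$ is the larger of the constants in Lemmas 6 and 7, and assume that $Np$ is large.

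*Circuits.* A circuit is an acyclic directed multigraph whose nodes are sources, copy gates with one input, XOR gates with two inputs, and majority gates with three inputs. Each node has at most two outgoing arcs, and a majority gate has at most one. We require the following.

- The circuit has at most $c_0Np$ nodes, for a constant $c_0$ on which the implied constants of this section may depend.
- The group $\mathbb Z_p$ acts on the circuit, freely on the nodes.
- The *outputs* are copy gates without outgoing arcs. They are indexed by $\{1,2\}\times[N]\times\mathbb Z_p$, and the group shifts the last coordinate.
- A set $M$ is specified. It is either empty, or one orbit of sources that each have a single arc, leading to an XOR gate.

Subdivide every arc that does not leave $M$ by $\rho$ new copy gates, called *relays*. In the subdivided circuit, a copy gate $z$ with input $u$ has one incoming *wire* $\{u,z\}$. An XOR gate $z$ with inputs $u,u'$ has one incoming wire $\{u,u',z\}$. A majority gate has three incoming wires, each consisting of the gate and one input. The pairs of outputs $\{(1,x),(2,\phi_i(x))\}$, for $x\in X$ and $i\in[D]$, are called *links*.

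Form a list containing each wire $k$ times and each link $k'=\lfloor(d-k)/D\rfloor$ times. A node occurs in at most $\max(4k,k+k'D)\le d$ listed sets. The members of any listed set lie in different orbits.

*Host graph.* The subdivided circuit has at most $(2\rho+1)c_0N$ orbits. Let $G_0$ be given by Lemma 7, with $N$ replaced by $N_0=\lceil\Delta^4(2\rho+1)c_0\rceil N$. Greedily choose one base column for each orbit, so that the chosen columns are at pairwise distance at least 10. Identify each orbit with its column block, respecting the shift.

These VNs are *special*, and the other VNs are *ordinary*. The CNs of special VNs are *reserved*, and the other CNs are *free*. The ordinary neighbors of reserved CNs are *helpers*. The balls of radius 4 around the special VNs are disjoint trees, both in $G_0$ and in its base graph.

*Rewiring.* For each listed set $\{z_1,\dots,z_j\}$, take a previously unused CN $c_i$ of each $z_i$, and distinct helpers $u_2,\dots,u_j$ of $c_1$. For $2\le i\le j$, replace the edges $z_ic_i$ and $u_ic_1$ by $z_ic_1$ and $u_ic_i$. The special neighbors of $c_1$ are now exactly $z_1,\dots,z_j$. We call $c_1$ a *wire CN* or a *link CN*, as appropriate. Reserved CNs that are never used are *plain*.

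Make these choices once for each orbit of listed sets, and extend them by the shift. The result $G_1$ is a $(d_v,d_c)$-regular cyclic $p$-lifting. Its base graph is simple, because the neighbors of each CN lie in different column blocks.

Finally, pair the shifts of $G_1$ with the shifts that Lemma 5(c) gives for the same base graph. Since $\mathbb Z_p\times\mathbb Z_q\cong\mathbb Z_{pq}$, this yields a cyclic $pq$-lifting $G$. It has girth at least 12 and covers $G_1$ with degree $q$. We have $n_b=\Theta(N)$ and $n=\Theta(Np)$. Nodes of $G$ inherit the types of their images, and each circuit node corresponds to $q$ VNs.

The *support* of a helper consists of the helper and all other neighbors of its free CNs. The disjoint trees in $G_0$ give three properties of $G_1$ and $G$.

- **(P1)** An ordinary VN has at most one reserved CN, and each reserved CN has a helper.
- **(P2)** A free CN has only ordinary neighbors, at most one of which is a helper.
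- **(P3)** Different helpers have disjoint supports.

Let $T$ be the set of output VNs. It is a LETS, and its mis-satisfied CNs are the link CNs.

### C. Expansion

Let $W$ consist of $T$ and the ordinary VNs. Let $C'$ consist of the link CNs and the free CNs.

**Lemma 8.** *For some $K=\Theta(Np)$ with $K\le|T|$, the graph $G$ is a $(K,\gamma)$-expander and the pair $(W,C')$ is $(K,\gamma)$-expanding.*

*Proof.* Put $K=\lfloor p\min(\alpha N_0,\eta N/2)\rfloor$. By Lemma 5(a), it suffices to work in $G_1$. We count only free CNs for ordinary VNs, and special VNs have only reserved CNs. The two kinds of VNs can therefore be treated separately. Let $|U|\le K$.

If $U$ is ordinary, then by (P1) and (4) it has at least $((1-\eta)d-1)|U|\ge\gamma d|U|$ free neighbors.

If $U\subseteq T$, apply (3) with $\beta=|U|/(Np)\le\eta/2$. At most $\eta D|U|$ links lie inside $U$, so at most $\eta d|U|$ link CNs have two neighbors in $U$. Each output has $k'D\ge d-k-D$ link CNs. By (4), $U$ has at least $\gamma d|U|$ neighbors among the link CNs. This proves the claim for $(W,C')$.

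Now let $U$ be any set of special VNs. We bound the deficit $d|U|-|\Gamma(U)|$. The link CNs contribute at most $\eta d|U\cap T|$. A wire with $i\ge1$ members in $U$ contributes $k(i-1)$.

Write a subdivided arc as $v_0,v_1,\dots,v_{\rho+1}$. Call its segment $(v_i,v_{i+1})$ *active* if $v_i\in U$, and either $v_{i+1}\in U$ or $i=\rho$. An arc leaving $M$ counts as an active segment if its source is in $U$. Each wire contributes at most $k$ times its number of active segments.

If all $\rho$ relays of an arc are in $U$, the arc has at most $\rho+1$ active segments. Otherwise, fix a relay $v_j\notin U$. Charge an active segment $(v_i,v_{i+1})$ to $v_{i+1}$ if $i<j$, and to $v_i$ if $i\ge j$. This is an injection into the relays in $U$. Active arcs leaving $M$ are charged to their sources. The wires therefore contribute at most $k(1+1/\rho)|U\setminus T|\le(k+\eta d)|U\setminus T|$. By (4), the total deficit is at most $(1-\gamma)d|U|$. ∎

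### D. Behavior of the Decoder

Let $E$ be the set of helpers of wire CNs, and let $R$ be the set of all other ordinary VNs. Let $Z$ be the set of special VNs outside $M$ and $T$. Each of these sets is a union of layers. Define

$$\pi=(M,E,Z,T,R), \tag{5}$$

where $Z$ is in a topological order of the circuit, and each of $E$, $T$ and $R$ is in a color order.

A circuit node *has value $b$* if all its $q$ VNs hold $b$ after their first update. A gate is *intact* if there is no error in the supports of the helpers of its incoming wire CNs.

**Lemma 9.** *The following hold under $\pi$.*

*(a) A source has value $b\in\{0,1\}$ if, on each of its plain CNs, exactly $b$ helpers have LLR $-\Lambda$ and the others have LLR $\Lambda$.*

*(b) If all inputs of an intact copy or XOR gate have values, the value of the gate is their sum modulo 2. If two inputs of an intact majority gate have value $b$, so does the gate.*

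*Proof.* The helpers of plain CNs and link CNs lie in $R$, and each outgoing wire contains a later gate. Hence, at the first update of a special VN, each of its CNs can be given score $-1$, except possibly its incoming wire CNs.

In (a), at least $d-2k$ plain CNs have score 1, so the total score is at least $d-4k$. Apply (4) and Lemma 1.

For (b), consider a helper in $E$ with no error in its support. By (P2), the other neighbors of its $d-1$ free CNs are in $R$ and still send $\Lambda$. Its total score for 0 is at least $d-1-s$, so it holds 0.

The $k$ incoming CNs at each VN of an intact copy or XOR gate therefore have score $s$ for the stated value. The total is at least $ks-(d-k)$. For a majority gate, the total is at least $2ks-ks-(d-3k)$. Both suffice by (4). ∎

**Lemma 10.** *Suppose that there are fewer than $K/(4\Delta^{2\Delta})$ errors, and that fewer than $K/4$ VNs of $T$ fail to hold 1 after the first iteration of $\pi$. Then decoding fails. If the stopping rule is disabled, the set of wrong decisions eventually equals $T$.*

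*Proof.* Let each helper ignore its reserved CN. By (P2), a path in the influence graph that ends at an ordinary VN contains only ordinary VNs, and so has at most $2\Delta$ of them. By Lemma 4, fewer than $K/4$ ordinary VNs are not good.

The indicator vector of $T$ satisfies all checks in $C'$, so Lemma 3 applies to it and to the pair $(W,C')$. Since $K\le|T|$, the decision is nonzero at the end of every iteration, and decoding fails.

Eventually, all of $T$ holds 1 and all ordinary VNs hold 0. Each relay or source VN has at least $d-2k$ plain CNs, so it then has total score at least $(d-4k)s$ for 0. The remaining VNs of $Z$ are adjacent only to relays, sources and helpers, so they subsequently hold 0 as well. ∎

**Lemma 11.** *The cyclic shift $\pi^*=(Z,T,R,M,E)$ of $\pi$, the reverse of $\pi$, and flooding each correct all patterns of up to $\Omega(n)$ errors.*

*Proof.* Flooding is covered by Theorem 1(a). In both layered orders, $Z$ precedes $E$. By (P1) and (4), each relay VN may therefore ignore its $2k$ wire CNs. No influence arc then leads from $Z$ to a relay. Two VNs of $Z$ that are not relays are never adjacent. A directed path thus has at most two VNs in $Z$, and at most $\Delta$ in each of the other four blocks. By Lemmas 3 and 4, any pattern of fewer than $K/(2\Delta^{4\Delta+2})$ errors is corrected. ∎

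## V. Effect of the Layer Order on the Error Floor

### A. Error Floor Slope

**Theorem 2.** *Let $\gamma\in(3/4,1)$ and $s>\gamma/(1-\gamma)$. For all sufficiently large $d_v$ and all $d_c>d_v$, there are a constant $t_0$ and an infinite family of $(d_v,d_c)$-regular QC codes, with girth at least 12 and $n_b=\Theta(\log n)$ layers, whose Tanner graphs are $(\Omega(n),\gamma)$-expanders. Each code has an order $\pi$ with the following properties under (1).*

*(a) Decoding with $\pi$ fails on an input in $\{\pm\Lambda\}^n$ with at most $t_0$ errors.*

*(b) A cyclic shift of $\pi$, the reverse of $\pi$, and flooding each correct all patterns of up to $\Omega(n)$ errors.*

*(c) The order $\pi'$ obtained by moving the first layer of $\pi$ to the end has $t(\pi')=\Omega(n/\log n)$.*

*Proof.* Let $p=2^\ell$ with $\ell$ large, and let $N=A'\ell$, where the integer constant $A'\ge\max(1,A)$ is chosen below. For $z\in\mathbb Z_p$, the circuit has sources $a_0(z)$ and $m(z)$, and XOR gates

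$$a_{i+1}(z)=a_i(z)\oplus a_i(z-2^i)\quad(0\le i<\ell),\qquad f(z)=a_\ell(z)\oplus m(z).$$

Each $f(z)$ is the root of a binary tree whose other nodes are copy gates, and whose $2N$ leaves are the outputs with last coordinate $z$. Put $M=\{m(z):z\in\mathbb Z_p\}$. The circuit has at most $7Np$ nodes, so the constants of Section IV do not depend on $A'$. Let $G$ and $\pi$ be the graph and order constructed there. Then $n_b=\Theta(\ell)=\Theta(\log n)$. Lemma 8 gives the expansion, and Lemma 11 gives (b).

For (a), put the LLR $-\Lambda$ on one helper of each plain CN of $a_0(0)$, and put $\Lambda$ everywhere else. There are at most $t_0=qd$ errors. By (P1) and (P3), every gate is intact. Lemma 9 gives value 1 to $a_0(0)$ and value 0 to all other sources. Since $a_\ell(z)=\bigoplus_{z'}a_0(z')$ for every $z$, all outputs have value 1. For large $\ell$, Lemma 10 shows that decoding fails.

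For (c), we have $\pi'=(E,Z,T,R,M)$. Each incoming wire CN of $f(z)$ now contains a VN of $M$, which is updated last. Let the VNs of $f(z)$ ignore these $k$ CNs.

Split $Z$ into the $p$ subdivided trees rooted at the gates $f(z)$, and the remainder $Z_1$. Each tree has $O(N)$ VNs, and $|Z_1|=O(\ell p)$. No influence arc joins two different parts. A directed path therefore consists of at most $\Delta$ VNs of $E$, then a portion inside $Z_1$ or inside one tree, and then at most $2\Delta+1$ further VNs.

With $t$ errors, the paths in Lemma 4 enter $O(t)$ trees. Hence at most $c_1(\ell p+tN)$ VNs are not good. We also have $K\ge c_2Np$. Here $c_1$ and $c_2$ are positive constants independent of $A'$. Choose $A'\ge4c_1/c_2$. For $t<c_2p/(4c_1)$, fewer than $K/2$ VNs are not good, and decoding succeeds. Finally, $p=\Theta(n/\log n)$. ∎

By (2), the error floor slope is at most $t_0$ for $\pi$, and is $\Omega(n)$ for the schedules in (b). All the layered orders in Theorem 2 are cyclic shifts or the reverse of $\pi$. By the invariance result of [1] stated in Section I, they give every LETS of the code the same dominant eigenvalue. This includes the LETS $T$ that traps the decoder.

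*Remark 2.* For any two orders, the ratio of their values of $t$ is at most $n$, so Theorem 2 is optimal up to a constant factor. Its exponential dependence on the number of layers is also optimal. Indeed, $t(\pi)\le d_{\min}$, and by [22], $d_{\min}$ is at most the sum of the permanents of the $m_b\times m_b$ submatrices of any $m_b+1$ base columns, provided this sum is nonzero. Hall's theorem provides such columns in a regular base matrix. The ratio is thus at most $(m_b+1)d_v^{m_b}=2^{O(n_b)}$, and Theorem 2 attains $2^{\Omega(n_b)}$.

*Remark 3.* The failure in (a) can also be removed by *lowering* the saturation level. Since $3<\gamma/(1-\gamma)$, Theorem 1(b) shows that, for sufficiently large $d_v$, the same code and the same order correct $\Omega(n)$ errors with $S=3\Lambda$.

### B. Frame Error Rate at a Fixed Noise Level

The circuit of Theorem 2 was analyzed with no errors outside the triggering pattern. To keep the channel fixed as $n$ grows, we use a circuit that tolerates further errors.

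**Theorem 3.** *Let $\gamma$, $s$, $d_v$ and $d_c$ be as in Theorem 2. There are constants $t_0$ and $\epsilon_0>0$, and an infinite family of $(d_v,d_c)$-regular QC $(\Omega(n),\gamma)$-expanders with girth at least 12 and constant lifting degree, each having an order $\pi$ with the following property. Under (1), on every memoryless symmetric channel with $\epsilon\le\epsilon_0$,*

$$P_f(\pi)\ge\tfrac14\epsilon_-^{t_0},$$

*whereas a cyclic shift of $\pi$, the reverse of $\pi$, and flooding each have FER at most $e^{-n}$.*

*Proof.* Take $p=1$ and $M=\emptyset$. Let $D'$ be given by Lemma 6 for $\lambda=1/12$. The circuit has levels $0,\dots,h$, where $h$ is large and level $i$ has $\nu_i=(D')^{2i}$ nodes.

Level 0 is a source. For each two-step walk on level $i$ generated by the permutations of Lemma 6, level $i+1$ has a majority gate whose inputs are the three visited nodes. A node of level $i<h$ is thus used $3(D')^2$ times, and it feeds these inputs through a tree of copy gates of constant size. Each node of level $h$ feeds two outputs through a copy gate. With $N=\nu_h$, the circuit has $O(N)$ nodes. Apply Section IV.

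For the three good schedules, Lemma 11 and (2) give $P_f\le2^n\epsilon^{\Omega(n)}\le e^{-n}$ when $\epsilon_0$ is small.

For $\pi$, fix a constant $\beta\in(0,1/12]$ with $3\beta Nq<K/4$. *Stage $i$* consists of all gates, including relays, that come after level $i$ and up to and including level $i+1$. Stage $h$ ends at the outputs. The supports relevant to the gates of stage $i$ contain at most $c_3\nu_i$ VNs, for a constant $c_3$. Consider three events.

1. On each plain CN of the source, a prescribed helper has LLR $-\Lambda$, and the other helpers have LLR $\Lambda$.
2. For every $i$, the supports of stage $i$ contain fewer than $\beta\nu_i/6$ errors.
3. There are at most $4\epsilon n$ errors outside the helpers in the first event.

Put $t_0=qd$. For small $\epsilon_0$, the first event has probability at least $\epsilon_-^{t_0}(1-\epsilon)^{q\Delta}\ge\epsilon_-^{t_0}/2$. The second fails with probability at most

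$$\sum_i2^{c_3\nu_i}\epsilon^{\beta\nu_i/6}\le\sum_i8^{-\nu_i}\le\frac17 .$$

The third fails with probability at most $1/4$, by Markov's inequality. By (P3), the first event involves different VNs from the other two. All three therefore occur with probability at least $\epsilon_-^{t_0}/4$.

Assume that they do. We claim that at most a fraction $\beta$ of each level fails to have value 1. This holds at level 0 by Lemma 9(a). Suppose that it holds at level $i<h$. By (3), the fraction of walks that visit failing nodes at two or more positions is at most $3\beta(\beta+1/12)\le\beta/2$. By (P3), an error prevents at most one gate from being intact, and a gate of stage $i$ affects at most $3(D')^2$ nodes of level $i+1$. The errors of this stage therefore affect at most a further fraction $\beta/2$. Lemma 9(b) gives value 1 to all other nodes of level $i+1$, which proves the claim.

It follows that at most $2\beta N+2\beta N/6\le3\beta N$ outputs fail to have value 1. They account for fewer than $K/4$ VNs. For small $\epsilon_0$ and large $n$, the total number of errors is at most $t_0+4\epsilon n<K/(4\Delta^{2\Delta})$. Lemma 10 shows that decoding fails. ∎

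## VI. Conclusion

We studied saturating column layered SPA with clipped channel values, on regular QC codes of large column weight and expansion $\gamma>3/4$ on sets of up to linear size. When the ratio of the saturation level to the clipping level is below $\gamma/(1-\gamma)$, reordering the layers can change the error floor slope by at most a constant factor. Above this value, it can change the slope by a factor of order $n$, and the dominant eigenvalues of the trapping sets need not detect the change. In both ranges, a color order is within a constant factor of the best slope. We have not treated the boundary case $s=\gamma/(1-\gamma)$, and we do not know whether similar separations occur at the small column weights used in practice.

## Appendix

*Proof of Lemma 5.* (a) Let $U$ be a set of at most $K$ VNs in the preimage of $W$. Let $m(v)$ be the number of copies of $v$ in $U$, and put $U_i=\{v:m(v)\ge i\}$. At least $\max_{v\in\Gamma(c)}m(v)$ copies of a CN $c$ are neighbors of $U$. Summing over $c\in C'$ gives at least $\sum_{i\ge1}|\Gamma(U_i)\cap C'|\ge\gamma d\sum_{i\ge1}|U_i|=\gamma d|U|$ neighbors.

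(b) Fix a finite $d_c$-regular bipartite graph $Y$ of girth at least $g$ [23]. Properly color the edges of both graphs with $d_c$ colors. For an edge $vc$ of color $i$ and a node $y$ of $Y$, join $(v,y)$ to $(c,y')$, where $yy'$ is the edge of color $i$ at $y$. A cycle in this cover projects to a closed walk in $Y$ whose consecutive edges have different colors. Its length is therefore at least $g$.

(c) We use the standard description of cycles in cyclic liftings (see [25]). Color the edges with $0,\dots,\chi-1$, where $\chi$ depends only on $d_c$, so that edges within distance 10 have different colors. Give an edge of color $i$ the shift $11^i$, and put $q=11^\chi$.

A cycle of length at most 10 in the lifting would project to a closed walk without backtracking, whose signed sum of shifts is $0$ modulo $q$. Some edge has a nonzero net number of traversals in this walk. Otherwise, the walk would use at most five edges, forming a simple bipartite graph of minimum degree at least 2. Such a graph is a 4-cycle, and the walk would go around it in one direction, a contradiction. The signed sum is thus $\sum_in_i11^i$, with $|n_i|\le10$ and some $n_i\ne0$. The smallest such $i$ shows that the sum is nonzero modulo $q$. ∎

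*Proof of Lemma 6.* Let $\mathbf J$ denote the averaging matrix of the appropriate size. There is $D_0\ge2$ such that, for every $N$, some $D_0$-regular multigraph on $[N]$ has a normalized adjacency matrix $\mathbf P_0$ with $\|\mathbf P_0-\mathbf J\|\le\lambda/3$ [24, Ch. 21]. By König's theorem, $\mathbf P_0$ is an average of $D_0$ permutation matrices.

Choose $e_1,\dots,e_N\in\mathbb Z_p$ so that $|N^{-1}\sum_i\psi(e_i)|\le\lambda/3$ for every nontrivial character $\psi$. By Hoeffding's inequality, a random choice fails with probability at most $4(p-1)e^{-N\lambda^2/36}$. This is less than 1 when $N\ge108\lambda^{-2}\ln p$.

Let $\boldsymbol\Sigma$ be the permutation $(i,z)\mapsto(i,z+e_i)$, let $\mathbf P_0$ act on the first coordinate of $X$, and put $\mathbf P=\mathbf P_0\boldsymbol\Sigma\mathbf P_0$. This is an average of $D=D_0^2$ permutations that commute with the shift. On the subspace of the trivial character, $\mathbf P$ acts as $\mathbf P_0^2$. On that of a nontrivial character $\psi$, it acts as

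$$\mathbf P_0\boldsymbol\Sigma_\psi\mathbf P_0=\mathbf J\boldsymbol\Sigma_\psi\mathbf J+\mathbf J\boldsymbol\Sigma_\psi(\mathbf P_0-\mathbf J)+(\mathbf P_0-\mathbf J)\boldsymbol\Sigma_\psi\mathbf P_0,$$

where $\boldsymbol\Sigma_\psi=\operatorname{diag}(\psi(e_i))$. Each term has norm at most $\lambda/3$. Hence $\|\mathbf P-\mathbf J\|\le\lambda$, and $|X|^{-1}\mathbf 1_B^T\mathbf P^{j-i}\mathbf 1_{B'}\le\beta^2+\lambda\beta$. ∎

*Proof of Lemma 7.* We follow the argument of [14]. Put $r=\lceil3/\eta\rceil$, assume $d\ge3(2r+1)/\eta$, and write $d=d_1+\dots+d_r$ with parts differing by at most one.

Random regular graphs give the following fact [10], [11, Theorem 2]. There is $\mu\in(0,1)$ such that, for each $i$ and each sufficiently large multiple $F$ of $d_c$, some $(d_i,d_c)$-regular bipartite multigraph $H_i$ on $F$ VNs has $|\Gamma(U)|\ge(d_i-2)|U|$ whenever $|U|\le\mu F$.

Apply Lemma 6 with $\lambda=\eta\mu/(3r^2)$, and fix such an $F$ of the form $m_0D^{r-1}$. The VN set is $X\times[D]^{r-1}\times[m_0]$. The first two components of a VN specify a walk $x_1,\dots,x_r$, and the last two form its *label*. For each position $i$ and each $x\in X$, exactly one VN with each label has $x_i=x$. Attach a copy of $H_i$ to these $F$ VNs, identifying its VNs with the labels in a fixed way. The resulting graph is $(d_v,d_c)$-regular, and is a cyclic $p$-lifting of a base multigraph with $FN$ columns.

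Let $|U|\le\lambda\mu F|X|$. Call $(i,x)$ *heavy* if more than $\mu F$ VNs of $U$ have $x_i=x$. For each $i$, the heavy values form at most a fraction $\beta=|U|/(\mu F|X|)\le\lambda$ of $X$. By (3), the number of VNs with two or more heavy positions is at most

$$\binom r2F|X|\,\beta(\beta+\lambda)\le\frac{r^2\lambda}\mu|U|=\frac\eta3|U|.$$

In the copies of $H_i$ that are not heavy, each VN of $U$ accounts for at least $d_i-2$ neighbors. A VN with at most one heavy position thus accounts for at least $d-\lceil d/r\rceil-2r\ge(1-2\eta/3)d$ neighbors. It follows that $|\Gamma(U)|\ge(1-\eta)d|U|$.

Finally, replace the base multigraph by the cover of girth at least 10 from Lemma 5(b), and give each edge the shift of its image. The new lifting covers the old one, so Lemma 5(a) preserves the expansion. The number of columns grows by a constant factor. ∎
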